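# When random coordinate descent is optimal: the query cost of training parameterized quantum circuits with limited coherence and memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Random coordinate descent (RCD) trains a parameterized quantum circuit by measuring one partial derivative at a time. We ask whether any other use of the quantum device can do better. Consider circuits with $d$ parameters whose cost satisfies a local Polyak–Łojasiewicz condition with constant $\mu\le 1/8$, and a target accuracy $\epsilon$ below a small constant times $\mu$. The input state is prepared by a black-box unitary, which may be inverted and controlled. We prove that an optimizer that makes at most $k$ calls in each experiment, and keeps $S$ qubits between experiments, needs
$$\Omega\left(\frac{d^2}{k\mu\epsilon+\sqrt{Sd\mu\epsilon}}+\frac{d}{\sqrt{\mu\epsilon}}\right)$$
calls in the worst case. If $S=0$ and $k\le\sqrt{d/(\mu\epsilon)}$, then RCD with amplitude-estimated derivatives attains this bound up to a constant on well-conditioned problems. In this range, no gradient circuit, joint measurement or higher-order method has a better worst-case order. More generally, the bound is tight up to logarithms when $S=0$ or when $k$ and $S$ are both at least polylogarithmic, provided that the problem is well conditioned or $\epsilon\le(\mu/d)^9$.

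## 1 Introduction

A variational quantum algorithm adjusts the angles of a parameterized quantum circuit (PQC) using measurement outcomes. We consider $n$-qubit circuits and costs of the form
$$U(\theta)=e^{-i\theta_dP_d/2}V_d\cdots e^{-i\theta_1P_1/2}V_1,\qquad f(\theta)=\langle\psi_0|U(\theta)^\dagger HU(\theta)|\psi_0\rangle. \tag{1}$$
Here the $V_j$ are fixed gates and $\|H\|\le1$. Each $P_j$ is a *reflection*, that is, a Hermitian unitary such as a Pauli string.

Ding, Ko, Yao, Lin and Li [1] proposed RCD for this task. Under a local Polyak–Łojasiewicz (PL) condition, they showed that about $d^2/\epsilon$ noisy partial derivatives suffice when the other constants are fixed. Their conclusion raises two questions. Can zeroth-order or second-order methods be more efficient? How much is really gained from elaborate circuits that evaluate the whole gradient?

Both questions go beyond a model in which the device returns one noisy derivative per run. A quantum computer can run a circuit backwards, measure several runs jointly, and store qubits for later use. We answer the questions in a query model that allows all of these operations.

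### 1.1 Problem setup

If every part of (1) were known, classical simulation would solve the problem with no circuit runs. We therefore treat one ingredient as a black box: a unitary $O$ with $O|0\rangle=|\psi_0\rangle$. It may represent a data source or a fixed first layer. A *call* is one use of $O$ or $O^\dagger$, possibly controlled.

**Problem 1 (Optimizing PQCs with limited resources).** Given $P_j$, $V_j$, $H$ and a starting point, find $\theta$ with $f(\theta)\le f_{\min}+\epsilon$ with probability at least $2/3$. The algorithm runs a sequence of experiments under the following rules.

1. An experiment makes at most $k$ calls, in series or in parallel. It may use any number of qubits, arbitrary gates and arbitrary measurements with finitely many outcomes.
2. At most $S$ qubits pass from one experiment to the next. Classical memory, computation and adaptivity are unlimited.

We call this a $(k,S)$-*algorithm*. Its cost is the worst-case total number of calls.

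Parameter-shift methods, SPSA, adaptive shot allocation and classical shadows have $k=1$ and $S=0$. Overlap tests for natural gradients and two-copy Bell measurements have $k=2$ and $S=0$.

### 1.2 Optimization methods

RCD draws an index $j_t$ uniformly, obtains an unbiased estimate $g_t$ of $\partial_{j_t}f(\theta^{(t)})$, and sets
$$\theta^{(t+1)}=\theta^{(t)}-a_tg_t\,\mathbf e_{j_t}. \tag{2}$$
One call gives an estimate of constant variance. With $k$ coherent calls, amplitude estimation lowers the variance to $O(k^{-2})$.

The main alternative is the quantum gradient algorithm [2, 3]. It holds $b$ parameters in superposition and finds their derivatives to accuracy $\alpha$ with $\tilde O(\sqrt b/\alpha)$ calls.

### 1.3 Contribution

Let $k_*=\sqrt{d/(\mu\epsilon)}$. The following statements concern local PL problems with $\mu\le1/8$ and $\epsilon\le c_0\mu$, where $c_0$ is an absolute constant.

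- We prove a lower bound for all $(k,S)$-algorithms (Theorem 2). It has no logarithmic loss.
- We show that RCD attains this bound on well-conditioned problems for $S=0$ and every $k\le k_*$ (Theorem 3). Without quantum memory, full-gradient circuits improve the worst-case order only when one experiment can make more than $k_*$ calls.
- We show that blockwise gradient estimation attains the bound, up to logarithms, in the other regimes of Table 1 (Theorem 4). The same tradeoff governs the estimation of many expectation values at high precision (Corollary 5).

| Calls per experiment | Stored qubits | Optimal total cost | Method |
|---|---|---|---|
| $1$ | $0$ | $\Theta(d^2/(\mu\epsilon))$ | RCD |
| $k\le k_*$ | $0$ | $\Theta(d^2/(k\mu\epsilon))$ | RCD with amplitude estimation |
| $k_*\le k\le\sqrt d\,k_*$ | $0$ | $\tilde\Theta(d^2/(k\mu\epsilon))$ | block gradients |
| $\text{polylog}\le k\le k_*$ | $\text{polylog}\le S\le d$ | $\tilde\Theta(d^{3/2}/\sqrt{S\mu\epsilon})$ | block gradients |
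| unlimited | any | $\tilde\Theta(d/\sqrt{\mu\epsilon})$ | full gradients |

*Table 1. Worst-case number of calls for local PL problems with smoothness constant $L=7\mu$.*

### 1.4 Related works

**Lower bounds for variational optimization.** Harrow and Napp [4] proved that stochastic gradient descent is optimal for a family of one-local Hamiltonians. Their oracle measures one sampled Pauli term per query. Coyle et al. [5] give a Cramér–Rao bound for gradient recovery from a shot-noise oracle. Sulimov and Lehmann [6] note that a bound covering all circuit designs and coherent access is open. Our bound fixes no measurement scheme and applies to the whole optimization.

**Coherent estimation.** Without resource limits, gradients and lists of $d$ expectation values cost $\tilde\Theta(\sqrt d/\alpha)$ queries at high precision [3, 7, 8]. This corresponds to the second term of our bound. Huggins et al. [8] also describe algorithms that trade space for queries. Limited coherent depth is studied for a single amplitude or phase, and for other query problems, in [9, 10]. Bounds for one amplitude do not simply add up over $d$ observables, because one experiment can inform all of them.

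**Learning from copies.** Abbas et al. [11] rule out backpropagation scaling from single copies of an unknown state. Lower bounds for few-copy measurements and limited quantum memory appear in [12, 13]. These results concern copies of a state. Access to $O^\dagger$ permits amplitude amplification and requires a different argument.

**Techniques.** We use several known ideas. A random unitary hides the choice of purification, as in [14]. A small memory is compared with the maximally mixed state, as in [15, 16]. Lemma 6 is a finite-dimensional version of the Haagerup inequality for products of free groups [17], proved by the moment method of [18]. Appendix C bounds a trace of Fisher information, in the spirit of [19]. The step that we believe to be new is Lemma 10, which continues the outcome probabilities of a coherent experiment to complex parameters and bounds their total size.

## 2 Preliminaries and main results

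### 2.1 Notations and assumptions

We write $|\cdot|$ for the Euclidean norm of a vector or tensor. The norm $\|\cdot\|$ is the operator norm or a Hilbert space norm. The letters $c,C$ denote positive absolute constants that may change between uses. Tildes hide powers of $\log(d/(\mu\epsilon))$.

The parameter-shift rule states that $\partial_jf(\theta)=\frac12[f(\theta+\frac\pi2\mathbf e_j)-f(\theta-\frac\pi2\mathbf e_j)]$. Iterating it shows that all partial derivatives of all orders are bounded by $1$.

**Assumption 1 (Local PL condition).** For known $\mu,\delta_f\in(0,1]$,
$$|\nabla f(\theta)|^2\ge2\mu\,(f(\theta)-f_{\min})\quad\text{whenever } f(\theta)-f_{\min}<\delta_f.$$
The starting point satisfies $f(\theta^{(1)})-f_{\min}\le\delta_f/10$.

**Assumption 2 (Smoothness).** For known constants with $\mu\le L_{\max}\le\min\{L,1\}$, we have $\|\nabla^2f\|\le L$ and $|\partial_j^2f|\le L_{\max}$ everywhere.

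We call a class of problems *well conditioned* if $L=O(\mu)$.

### 2.2 Main result: complexity comparison of RCD and all other optimizers

Define
$$T_*=\frac{d^2}{k\mu\epsilon+\sqrt{Sd\mu\epsilon}}+\frac d{\sqrt{\mu\epsilon}}.$$

**Theorem 2 (Lower bound).** There are absolute constants $c_0,c>0$ with the following property. Let $d,k\ge1$, $S\ge0$, $\mu\le1/8$ and $\epsilon\le c_0\mu$. Any $(k,S)$-algorithm that solves Problem 1 under Assumptions 1 and 2 with $L=7\mu$ has cost at least $cT_*$.

The hard instances have $\delta_f=\Theta(\mu)$ and $n=\mathrm{poly}(d,1/(\mu\epsilon))$. For $S=0$, the ansatz can be taken to be an explicit product of Pauli-string rotations on $O(d+\log(1/(\mu\epsilon)))$ qubits.

**Theorem 3 (Complexity of RCD).** Under Assumptions 1 and 2, for every $k\ge1$, iteration (2) can be run as a $(k,0)$-algorithm that succeeds with probability at least $0.7$ at cost
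$$O\left(\frac{L_{\max}}\mu\left(\frac{d^2}{k\mu\epsilon}+\frac{d^{3/2}}{\sqrt{\mu\epsilon}}\right)\right).$$

**Theorem 4 (General upper bound).** There is $\ell=\mathrm{polylog}(d/(\mu\epsilon))$ such that the following holds if $S=0$ or $\min\{k,S\}\ge\ell$. Under Assumptions 1 and 2, some $(k,S)$-algorithm solves Problem 1 at cost $\tilde O((L/\mu)T_*)$. If $\epsilon\le(\mu/d)^9$, then cost $\tilde O(T_*)$ suffices for every $L$.

The algorithms use $O(1)$ passes through the ansatz per call. The upper bounds therefore also count complete circuit runs.

For $S=0$ and $k\le k_*$, Theorem 3 gives $O((L_{\max}/\mu)T_*)$, so RCD is optimal on well-conditioned problems. Its bound stops improving at $d^{3/2}/\sqrt{\mu\epsilon}$. By Theorem 2, beating that value by a factor $r$ requires $k=\Omega(rk_*)$ or $S=\Omega(r^2)$.

**Corollary 5 (Many expectation values).** Let $\alpha\le c/\sqrt d$. A $(k,S)$-algorithm that estimates the expectations of any $d$ known reflections in $|\psi_0\rangle$, all within $\alpha$ with probability $2/3$, has worst-case cost
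$$\Omega\left(\frac d{k\alpha^2+\alpha\sqrt S}+\frac{\sqrt d}\alpha\right).$$

Noncommutativity is essential here. Commuting observables need only $O(\alpha^{-2}\log(2d))$ calls with $k=1$ and $S=0$.

## 3 Proof of main results

Section 3.1 reduces training to locating a hidden vector $v$. Section 3.2 shows that a noisy copy of $v$ predicts a short experiment almost as well as $v$ itself. Section 3.3 concludes that a cheap algorithm cannot locate $v$ much better than that noisy copy does. Section 3.4 proves the upper bounds.

### 3.1 The hard instances

The following lemma is proved in Appendix A.

**Lemma 6.** There is an absolute constant $C_0\ge2$ with the following property. For all $d,l_0,M$, there are reflections $B_j^{(r)}$, with $j\le d$ and $r\le M$, on $O(l_0\log(2d)+\log\log(4M))$ qubits such that
$$\Big\|\sum_{j_1,\dots,j_l}\mathbf a_{j_1\dots j_l}\,B^{(r_1)}_{j_1}\otimes\cdots\otimes B^{(r_l)}_{j_l}\Big\|\le C_0^{\,l}\,|\mathbf a| \tag{3}$$
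for all $l\le l_0$, all distinct $r_1,\dots,r_l$ and all complex tensors $\mathbf a$.

Fix $\eta>0$ with $4C_0\eta\sqrt d\le1$. Set $T_0=\lceil d/\eta^2\rceil$ and $l_0=2T_0$. The number $M$ is a power of two, chosen in Section 3.3.

**The data register.** Let $R_j^{(r)}=B_j^{(r)}\otimes Z_j$, where $Z_1,\dots,Z_d$ are Pauli matrices on $d$ further qubits. Let $D$ be the size of these matrices. They also satisfy (3), since the $Z_j$ only change the signs of the entries of $\mathbf a$.

The data register is the Hilbert space of block-diagonal matrices with $M$ blocks of size $D$. Its inner product is $\langle X,Y\rangle=\tau(X^\dagger Y)$, where $\tau$ is the normalized trace. The matrices $R_j=\bigoplus_rR_j^{(r)}$ act on it by left multiplication. Because of the factors $Z_j$, the ordered products $R_J=\prod_{j\in J}R_j$, for $J\subseteq[d]$, are orthonormal.

For $x\in\mathbb C^d$, put $R(x)=\sum_jx_jR_j$ and $\rho_x=I+R(x)$. Call $v\in\mathbb R^d$ *admissible* if $|v|\le2\eta\sqrt d$. In that case $\frac12I\preceq\rho_v\preceq\frac32I$. For admissible $v$ and a block-diagonal unitary $W=\bigoplus_rW_r$, define the unit vector
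$$\phi=\rho_v^{1/2}W.$$
Then $\langle\phi,X\phi\rangle=\tau(\rho_vX)$ for every block-diagonal $X$. In particular, $R_j$ has expectation $v_j$.

**The circuit.** Add qubits $a,b,c$ and $d$ auxiliary qubits with Pauli matrices $X_j$. Set
$$|\omega\rangle=|1\rangle_a|+\rangle_c\,\frac{|0\rangle_b|+\rangle^{\otimes d}+|1\rangle_b|0\rangle^{\otimes d}}{\sqrt2},\qquad|\psi_0\rangle=|\omega\rangle\otimes\phi.$$
The black box is the reflection that exchanges the orthogonal vectors $|0\rangle$ and $|\psi_0\rangle$:
$$O=I-(|0\rangle-|\psi_0\rangle)(\langle0|-\langle\psi_0|). \tag{4}$$
The known parts of the problem are $V_j=I$ and
$$P_j=Z_c\otimes X_j\otimes R_j,\qquad H=|0\rangle\langle0|_b\otimes Y_c+8\mu\,|1\rangle\langle1|_b\otimes\big(I-|0\rangle\langle0|^{\otimes d}\big).$$
The cost $f_v$ does not depend on $W$. Appendix B proves the following.

**Lemma 7.** There are absolute constants $c_1,c_2>0$ such that the following holds if $\mu\le1/8$ and $2\eta\sqrt d\le c_1\mu$. For admissible $v$, the cost $f_v$ satisfies Assumptions 1 and 2 with $\theta^{(1)}=0$, $\delta_f=c_2\mu$ and $L=7\mu$. If $\epsilon<\delta_f$ and one point is $\epsilon$-optimal for both $f_v$ and $f_{v'}$, with $v,v'$ admissible, then $|v-v'|\le30\sqrt{\mu\epsilon}$.

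Say that an algorithm *locates* $v$ if, for every admissible $v$ and every $W$, it outputs $\hat v$ with $|\hat v-v|\le\eta\sqrt d/100$ with probability at least $2/3$.

**Proposition 8.** A $(k,S)$-algorithm that locates $v$ has cost at least
$$c\left(\frac d{k\eta^2+\eta\sqrt S}+\frac{\sqrt d}\eta\right).$$

*Proof of Theorem 2 and Corollary 5.* Take $\eta=3000\sqrt{\mu\epsilon/d}$. If $c_0$ is small, all the conditions on $\eta$ and $\epsilon$ above hold. Given the optimizer's output, return any admissible $\hat v$ for which that output is $\epsilon$-optimal, if one exists. By Lemma 7 this locates $v$, and Proposition 8 gives the bound $cT_*$. Appendix C treats the Pauli instances. For Corollary 5, take $\eta=100\alpha$ and the observables $R_j$. ∎

### 3.2 Analysis of one round

A *round* applies fixed isometries and $m\le2T_0$ controlled calls to a fixed unit vector, and then makes a projective measurement. Let $\chi(W)$ be the state before the measurement, and let $\chi_y(W)$ be its component for outcome $y$. We take $W$ to be Haar distributed on $U(D)^M$ and view these states as vector-valued functions in $L^2(W)$. The averaged outcome probability is $p_y(v)=\|\chi_y\|^2$.

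Let $\Pi_r$ be the orthogonal projection onto functions that are complex-affine in the entries of $W_r$. These projections commute. Put $\Pi=\prod_r\Pi_r$ and
$$\bar p_y(v)=\|\Pi\chi_y\|^2\le p_y(v).$$

**Lemma 9.** For admissible $v$, we have $\sum_y(p_y(v)-\bar p_y(v))\le Cm^4/M$.

*Proof.* Use (4) to regard $\chi$ as a polynomial in $\phi$ and $\bar\phi$. The calls are contractions when $\|\phi\|\le1$. On that ball, the first and second derivatives of $\chi$ are therefore bounded by $Cm$ and $Cm^2$. Write $\partial_w$ and $\bar\partial_w$ for the complex-linear and antilinear parts of the derivative in direction $w$.

Let $w_r$ be the $r$th block of $\phi$. These vectors are orthogonal, and $\|w_r\|^2=1/M$. Taylor's theorem gives
$$\chi(\phi)=\chi(\phi-w_r)+\partial_{w_r}\chi(\phi-w_r)+\bar\partial_{w_r}\chi(\phi)+O(m^2/M).$$
The first two terms are complex-affine in $W_r$. The third is a sum of $m$ terms, each replacing the bra of one call by $\langle\omega\otimes w_r|$, up to sign. Bessel's inequality and the triangle inequality give $\sum_r\|\bar\partial_{w_r}\chi(\phi)\|^2\le2m^2/M$. Hence
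$$\|(I-\Pi)\chi\|^2\le\sum_r\|(I-\Pi_r)\chi\|^2\le Cm^4/M.\qquad∎$$

Let $\zeta,\zeta',\zeta''$ be independent circular complex Gaussian vectors in $\mathbb C^d$, with independent coordinates and $\mathbb E|\zeta_j|^2=\eta^2$. The noisy copy of $v$ is
$$\mathbf z=(v+\zeta,\;v+\zeta',\;v+\zeta'').$$

**Lemma 10 (Prediction from a noisy copy).** For every round there is a probability kernel $Q(y\mid\mathbf z)$, not depending on $v$, such that
$$\mathbb E\log Q(y\mid\mathbf z)\ge\log\bar p_y(v)-Cm^2\eta^2$$
for every admissible $v$ and every $y$. The expectation is over the noise.

*Proof.* We first record a Gaussian estimate. Suppose that
$$F(\zeta)=\sum_{J\subseteq[m]}\ \sum_{\mathbf j\in[d]^J}c_{J,\mathbf j}\prod_{i\in J}\zeta_{j_i},\qquad\sum_{\mathbf j}\|c_{J,\mathbf j}\|^2\le\Lambda^{|J|}\ \text{ for every }J,$$
with coefficients in a Hilbert space. Terms of different degrees are orthogonal. A homogeneous term of degree $l$ has mean square at most $l!\,\eta^{2l}$ times the squared norm of its coefficient tensor. Thus
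$$\mathbb E\|F(\zeta)\|^2\le\sum_ll!\binom ml^2(\Lambda\eta^2)^l\le e^{\Lambda m^2\eta^2}. \tag{5}$$

*Step 1: a complexified symmetry.* Let $\mathcal P$ be the space of functions on $U(D)^M$ that are polynomials of degree at most $m$ in $W$ and at most $m$ in $W^\dagger$. Replacing $W^\dagger$ by $W^{-1}$ gives their unique holomorphic extensions to invertible block-diagonal matrices. For such a matrix $G$, define
$$(\Gamma(G)F)(W)=F(GW).$$
Then $\Gamma(G)\Gamma(G')=\Gamma(G'G)$. Moreover, $\Gamma(G)^\dagger=\Gamma(G^\dagger)$, and $\Gamma(G)$ commutes with $\Pi$. These two facts hold for unitary $G$ by Haar invariance, and for all $G$ by analytic continuation.

The space $\Pi\mathcal P$ is the orthogonal sum, over sets $\mathcal I\subseteq[M]$, of the functions that are multilinear in $(W_r)_{r\in\mathcal I}$. Only $|\mathcal I|\le m$ occurs, as one sees by multiplying $W$ by a phase. On each summand, Schur orthogonality identifies $\Gamma(G)$ with $\bigotimes_{r\in\mathcal I}(G_r^{\mathsf T}\otimes I)$. So on $\Pi\mathcal P$ the operator $\Gamma(G)$ is a polynomial in $G$, and it is also defined for singular $G$.

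For block-diagonal $A,B$, let $\chi^{A,B}$ be the output obtained by changing every call (4) as follows. Replace the ket $\phi$ by $AW$, and replace the bra $\phi^\dagger$ by the functional $X\mapsto\tau(W^{-1}BX)$. Substitution gives
$$\Gamma(G)\chi^{A,B}=\chi^{AG,\,G^{-1}B}. \tag{6}$$
The physical state has $A=B=\rho_v^{1/2}$. Define
$$h_y(x,x',x'')=\big\langle\Pi\chi_y^{I,\rho_{x''}},\ \Gamma(\rho_x)\,\Pi\chi_y^{I,\rho_{x'}}\big\rangle.$$
This is a polynomial in $x$, $x'$ and $\overline{x''}$, and it does not depend on $v$.

Now fix an admissible $v$. Write $\rho=\rho_v$, $\tilde R(\zeta)=\rho^{-1/2}R(\zeta)\rho^{-1/2}$ and $\xi(\zeta)=\chi^{\rho^{1/2},\,\rho^{1/2}+\rho^{-1/2}R(\zeta)}$. By (6),
$$h_y(\mathbf z)=\big\langle\Pi\xi_y(\zeta''),\ \Gamma(I+\tilde R(\zeta))\,\Pi\xi_y(\zeta')\big\rangle. \tag{7}$$
At zero noise this equals $\bar p_y(v)$.

*Step 2: the outer factors.* In $\xi(\zeta)$ only the bras are perturbed. Each call is the physical unitary plus $\sum_j\zeta_jN_j$, where
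$$N_j=(|0\rangle-|\psi_0\rangle)\,\langle\omega\otimes R_j\rho^{-1/2}W|$$
on the branch where the control is on. The Gram matrix of the vectors $R_j\rho^{-1/2}W$ is at most $2I$. Therefore $\sum_jN_j^\dagger N_j\preceq4I$. Apply this once for each perturbed call in the expansion of $\xi(\zeta)$. Then (5) holds with $\Lambda=4$, so
$$\mathbb E\|\xi(\zeta)\|^2\le e^{4m^2\eta^2}. \tag{8}$$

*Step 3: the middle factor.* Let $u,u'$ be vector-valued functions of norm one in the summand indexed by $\mathcal I$. Expand $\langle u',\Gamma(I+\tilde R(\zeta))u\rangle$ over subsets $J\subseteq\mathcal I$. The blocks in $J$ are distinct, so (3) applies to them. Conjugation by $\rho^{-1/2}$ costs at most a factor $2$ per block, and a full transpose preserves the norm. By duality, the coefficient tensor for $J$ has norm at most $(2C_0)^{|J|}$.

Apply (5) on each summand, and sum over $\mathcal I$ by Cauchy–Schwarz. For all vector-valued $u,u'$ in $\Pi\mathcal P$, this gives
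$$\mathbb E\big|\langle u',\Gamma(I+\tilde R(\zeta))u\rangle\big|\le e^{Cm^2\eta^2}\|u\|\|u'\|. \tag{9}$$

*Step 4: the predictor.* The three noise vectors are independent. Equations (7)–(9) and Cauchy–Schwarz in $y$ give
$$\mathbb E\sum_y|h_y(\mathbf z)|\le e^{Cm^2\eta^2}.$$
Set $Q(y\mid\mathbf z)=|h_y(\mathbf z)|/\sum_{y'}|h_{y'}(\mathbf z)|$, with any convention where the denominator vanishes. By concavity, the expected logarithm of the denominator is at most $Cm^2\eta^2$.

The function $h_y(\mathbf z)$ is a polynomial in $(\zeta,\zeta',\overline{\zeta''})$. The law of this triple is invariant under a common phase. Since the logarithm of the modulus of a polynomial is subharmonic, averaging over that phase gives $\mathbb E\log|h_y(\mathbf z)|\ge\log\bar p_y(v)$. ∎

Lemma 10 holds for every outcome, however unlikely. This is what allows us to handle quantum memory.

### 3.3 Analysis of many rounds

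Consider an algorithm with $N\le2T_0$ adaptive rounds of $m\le2T_0$ calls each, which carries $S\le d$ qubits between rounds. Draw $W$ once from the Haar measure.

Let $P_i(y_i\mid y_{<i},v)$ be the true conditional law of the $i$th outcome. Let $p_i$, $\bar p_i$ and $Q_i$ be the quantities of Section 3.2 for the same round when its memory is replaced by half of a maximally entangled state. They depend on $y_{<i}$ through the choice of circuit.

**Lemma 11.** For every admissible $v$ and every $i$,
$$\mathbb E_{y_{<i}}\sum_{y_i}(P_i-2^Sp_i)_+\le C\,2^Sm\sqrt{Nmn/M}.$$

*Proof.* For each history let $E=\{y_i:P_i>2^Sp_i\}$. Let $F_{y_{<i}}(W)$ be $2^S$ times the probability of $E$ for this $W$ and a maximally mixed memory. Every memory state is at most $I$. So $F_{y_{<i}}(W)$ bounds the true probability of $E$ given $W$ and the history. Its Haar mean is $2^Sp_i(E)$.

A $1$-Lipschitz function on $U(D)^M$, for the Hilbert–Schmidt metric, is sub-Gaussian with variance proxy $C/D$ [20, Theorem 5.17]. Our function is $C2^Sm$-Lipschitz in $\phi$, and $\|\phi-\phi'\|\le\sqrt{2/(MD)}\,\|W-W'\|_{\rm HS}$. It therefore has variance proxy $\sigma^2=C4^Sm^2/M$.

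Suppose that a function is selected from a family with variance proxy $\sigma^2$, using a variable that has mutual information $\mathsf I$ with $W$. Then its value at $W$ exceeds its Haar mean by at most $\sqrt{2\sigma^2\mathsf I}$ on average [21]. Here a call acts on $n+1$ qubits, so it raises the quantum mutual information between $W$ and the algorithm by at most $2(n+1)\log2$. Other operations do not raise it. Hence $\mathsf I\le CNmn$. ∎

We have $n=O(d+T_0\log(2d)+\log M)$. By Lemmas 9 and 11, we can choose $M=2^{O(d)}T_0^{O(1)}$ so that, for every admissible $v$,
$$\sum_i\mathbb E_{y_{<i}}\sum_{y_i}(P_i-2^S\bar p_i)_+\le\tfrac14. \tag{10}$$
With this choice, $n$ is polynomial in $d$ and $1/\eta$.

*Proof of Proposition 8.* We first show that an algorithm of the above form that locates $v$ satisfies
$$N(S+m^2\eta^2)\ge cd. \tag{11}$$

Draw $v$ from $\gamma=\mathcal N(0,\eta^2I)$. Let $\mathcal E$ be the event that $v$ is admissible and $|\hat v(y)-v|\le\eta\sqrt d/100$. By Markov's inequality, $v$ is admissible with probability at least $3/4$. So $\mathcal E$ has probability at least $1/2$.

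Let $\tilde P(y\mid v)=\prod_i\min\{P_i,2^S\bar p_i\}$. By (10), the measure $\gamma(dv)\tilde P(y\mid v)$ gives $\mathcal E$ mass at least $1/4$. Let $\nu$ be its normalized restriction to $\mathcal E$. Then
$$\nu(dv,y)\le4\cdot2^{NS}\,\gamma(dv)\prod_i\bar p_i.$$
Extend $\nu$ by drawing the noise in $\mathbf z$ independently of $(v,y)$.

For comparison, let $\nu'$ draw $v$ from $\gamma$, then draw $\mathbf z$, and then draw $y$ from $\prod_iQ_i(y_i\mid y_{<i},\mathbf z)$. Applying Lemma 10 for each fixed $(v,y)$ bounds the relative entropy:
$$\mathrm{KL}(\nu\,\|\,\nu')\le\log4+NS\log2+CNm^2\eta^2.$$

Under $\nu'$, the law of $v$ given $(\mathbf z,y)$ is Gaussian with covariance $\eta^2I/7$. A ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}$. Therefore
$$\nu'(\mathcal E)\le(7e/10^4)^{d/2}\le e^{-3d}. \tag{12}$$
Since $\nu(\mathcal E)=1$, we get $\mathrm{KL}(\nu\,\|\,\nu')\ge3d$. This proves (11).

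Now take a $(k,S)$-algorithm of cost $T$. We may assume $T\le T_0$, as otherwise the claim holds. The whole algorithm is a single round with no incoming memory. So (11) gives $T^2\eta^2\ge cd$. This is the second term of the bound, and it also settles the case $S>d$.

For $S\le d$, put $m_0=\max\{k,\lceil\sqrt S/\eta\rceil\}$. We claim that $Tm_0\eta^2\ge cd$. If $m_0>T$, this follows from $T^2\eta^2\ge cd$.

If $m_0\le T$, merge consecutive experiments until each group has made at least $m_0$ calls. Defer the measurements within each group, and pad it with calls whose control is off. This gives $N\le2T/m_0$ rounds of $2m_0$ calls. Since $S\le m_0^2\eta^2$, the claim follows from (11).

Finally, $m_0\eta^2\le2k\eta^2+\eta\sqrt S$, which gives the first term. ∎

### 3.4 Convergence analysis

The next estimator combines expectation estimation [22] with the sine state of [23].

**Lemma 12.** There is an absolute constant $C_1\ge4$ such that, for every $m\ge1$, one experiment with at most $m$ calls gives an unbiased estimate of $\partial_jf(\theta)$ with variance at most $C_1/m^2$.

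*Proof.* Dilate $H$ to a reflection, and use a qubit in the state $|+\rangle$ to control the sign of the parameter shift. This writes $\partial_jf=\langle\Phi|\hat H|\Phi\rangle$, where $\hat H$ is a reflection and $\Phi$ takes one call to prepare. For $m<5$, measure $\hat H$.

Otherwise let $J=\lfloor(m-1)/2\rfloor$ and $K=(2|\Phi\rangle\langle\Phi|-I)\hat H$. The state $\Phi$ is a combination of eigenvectors of $K$ with eigenvalues $e^{\pm i\beta}$, where $\cos\beta=\partial_jf$. Prepare a counter with amplitudes proportional to $\sin(\pi l/(J+1))$ for $1\le l\le J$. Apply $K^l$ controlled on the counter, and measure the counter in the eigenbasis of the cyclic shift modulo $J+2$.

On each eigenvector of $K$, the measured eigenvalue $\lambda$ has $|\lambda|=1$ and mean $e^{\mp i\beta}\cos\frac\pi{J+1}$. So $\operatorname{Re}\lambda/\cos\frac\pi{J+1}$ is unbiased, with variance at most $\tan^2\frac\pi{J+1}$. ∎

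*Proof of Theorem 3.* We use a stopped supermartingale, as in [1], with a varying number of calls per step. Starting from $e_1=\delta_f/10$, define
$$m_t=\min\Big\{k,\Big\lceil\sqrt{\tfrac d{\mu e_t}}\Big\rceil\Big\},\quad a_t=\frac{\mu e_tm_t^2}{C_1dL_{\max}},\quad\beta_t=\frac{\mu a_t}d,\quad e_{t+1}=\Big(1-\frac{\beta_t}2\Big)e_t.$$
Then $a_t\le1/L_{\max}$ and $\beta_t\le1$. At step $t$, use Lemma 12 with $m_t$ calls. Stop when $e_t\le\epsilon/10$.

Let $\Delta_t=f(\theta^{(t)})-f_{\min}$. While $\Delta_t<\delta_f$, smoothness and the PL condition give
$$\mathbb E[\Delta_{t+1}\mid\theta^{(t)}]\le\Delta_t-\frac{a_t}{2d}|\nabla f|^2+\frac{C_1L_{\max}a_t^2}{2m_t^2}\le(1-\beta_t)\Delta_t+\frac{\beta_t}2e_t.$$
Thus $\Delta_t+e_t$, stopped on leaving the basin $\{\Delta<\delta_f\}$, is a nonnegative supermartingale. The exit probability is at most $2e_1/\delta_f=1/5$. By induction, $\mathbb E[\Delta_t;\ \text{no exit before }t]\le e_t$. Markov's inequality bounds the total failure probability by $1/5+1/10$.

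For the cost, the definitions give
$$m_t=\frac{2C_1L_{\max}d^2}{\mu^2e_t^2m_t}(e_t-e_{t+1})\le\frac{CL_{\max}}\mu\int_{e_{t+1}}^{e_t}\Big(\frac{d^2}{k\mu s^2}+\frac{d^{3/2}}{\mu^{1/2}s^{3/2}}\Big)ds.$$
Sum over $t$. Every step taken has $e_{t+1}\ge\epsilon/20$, which gives the stated bound. ∎

*Proof of Theorem 4.* We use [3, Theorem 25 and Section 4.2]. Consider an analytic function of $b$ variables with all partial derivatives bounded by $1$. That algorithm finds every gradient component within $\alpha$, with high probability, from $\tilde O(\sqrt b/\alpha)$ queries to a probability oracle. One call implements such a query for $(1+f)/2$.

The algorithm applies phase oracles to a grid register of $\tilde O(b)$ qubits. Each phase oracle is simulated to error $\epsilon'$ with $O(\log(1/\epsilon'))$ queries and returns all other qubits to zero. For a suitable polylogarithmic $\ell$, it is therefore a $(k,S)$-algorithm in either of two cases:

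- $k\ge\ell\sqrt b/\alpha$;
- $k\ge\ell$ and $S\ge\ell b$.

Splitting the coordinates into blocks of size $b$ gives the whole gradient at cost $\tilde O(d/(\alpha\sqrt b))$. Take the largest feasible $b\le d$, if there is one. Alternatively, Lemma 12 with $m=\min\{k,\lceil1/\alpha\rceil\}$ and a median of means costs $\tilde O(d/(k\alpha^2)+d/\alpha)$. With $\alpha=\sqrt{\mu\epsilon/(8d)}$, the cheaper option costs $\tilde O(T_*)$. With high probability it returns $\hat g$ such that
$$|\hat g-\nabla f|^2\le\mu\epsilon/8. \tag{13}$$

We may assume $\epsilon<\delta_f/10$. The step $\theta\leftarrow\theta-\hat g/L$ changes the gap $\Delta$ to at most $(1-\mu/L)\Delta+\mu\epsilon/(16L)$. The iterates stay in the basin and reach accuracy $\epsilon$ in $O((L/\mu)\log(1/\epsilon))$ steps. Appendix D removes the factor $L/\mu$ when $\epsilon\le(\mu/d)^9$. ∎

## 4 Conclusion

On well-conditioned local PL problems, and without quantum memory between experiments, measuring one coordinate at a time is optimal in the worst case up to coherence length $\sqrt{d/(\mu\epsilon)}$. This gives a precise form to the doubt expressed in [1] about full-gradient circuits. It also identifies the coherence or memory at which such circuits begin to help.

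These are worst-case query bounds. They do not exclude faster training of structured circuits, and the model does not provide the complex conjugate of $O$. For $S>0$, our generators come from a probabilistic construction, need not have small circuits, and act on more qubits than the memory holds. Two cases remain open: the dependence on $L/\mu$ at moderate accuracy, and the exact cost when $S>0$ but $k$ or $S$ is below the polylogarithmic threshold.

## Appendix A. Proof of Lemma 6

Let $Y$ be a $p\times p$ matrix with independent $\mathcal N(0,1/p)$ entries and polar decomposition $Y=V|Y|$. Put
$$X=\begin{pmatrix}0&Y\\Y^{\mathsf T}&0\end{pmatrix},\qquad B=\begin{pmatrix}0&V\\V^{\mathsf T}&0\end{pmatrix}.$$
Then $B$ is a reflection. Orthogonal invariance gives $\mathbb E[X\mid B]=\beta B$, where $\beta=\mathbb E\operatorname{tr}|Y|/p\ge c$. The standard tail bound $\mathbb P(\|Y\|>2+t)\le e^{-pt^2/2}$ gives $\mathbb E\operatorname{tr}X^{2p}\le C^{2p}$.

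Take independent copies $(X_j,B_j)$ and fixed Hermitian $q\times q$ matrices $G_j$. Put $\sigma^2=\sum_j\|G_j\|^2$. Wick's formula writes $\mathbb E\operatorname{tr}(\sum_jG_j\otimes X_j)^{2p}$ as a sum over pairings. The factors coming from the $X_j$ are nonnegative and add up to $\mathbb E\operatorname{tr}X^{2p}$. For each pairing, the factor coming from the $G_j$ has modulus at most $q\sigma^{2p}$. Conditional Jensen and Markov's inequality now give
$$\mathbb P\Big(\Big\|\sum_jG_j\otimes B_j\Big\|>C\sigma\Big)\le qe^{-p}. \tag{14}$$

Let all the $B_j^{(r)}$ be independent copies of $B$. Fix distinct labels and a real tensor $\mathbf a$. Apply (14) to the first tensor factor, conditionally on the others, and then recursively to each slice of $\mathbf a$. This bounds the left side of (3) by $C^l|\mathbf a|$, except with probability $ld^l(2p)^le^{-p}$.

Take a union bound over $l\le l_0$, over at most $M^l$ choices of labels, and over a $\frac12$-net of at most $5^{d^l}$ real unit tensors. The total failure probability is below $1$ for a power of two $p$ with $\log p=O(l_0\log(2d)+\log\log(4M))$. Passing from the net to all complex tensors costs a factor $4$. ∎

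## Appendix B. Proof of Lemma 7

Let $\mathcal U(\theta)=e^{-i\theta_dR_d/2}\cdots e^{-i\theta_1R_1/2}$. Evaluating the two branches of qubit $b$ gives $f_v=4\mu q+\frac12s_v$, where
$$q(\theta)=1-\prod_j\cos^2\frac{\theta_j}2,\qquad s_v(\theta)=\operatorname{Im}\tau\big(\rho_v\,\mathcal U(\theta)^\dagger\mathcal U(-\theta)\big).$$

In the orthonormal system $(-i)^{|J|}R_J$, the coefficients of $\mathcal U(\theta)$ form the real unit vector $u(\theta)=\bigotimes_j(\cos\frac{\theta_j}2,\sin\frac{\theta_j}2)$. Hence $\tau(\mathcal U(\theta)^\dagger\mathcal U(-\theta))$ is real, and $\rho_v$ may be replaced by $R(v)$ in $s_v$. We use this linear expression to define $s_v$ for all $v\in\mathbb R^d$.

The second and fourth moments of a sum of random signs give $|\partial_hu|=|h|/2$ and $|\partial_h^2u|\le|h|^2/2$. By Cauchy–Schwarz and $\|R(v)\|\le C_0|v|$,
$$|s_v|\le|v|,\qquad\|\nabla^2s_v\|\le\tfrac32C_0|v|,\qquad\|\nabla^2q\|\le\tfrac32.$$
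For small $c_1$ this gives $\|\nabla^2f_v\|\le7\mu$. We also have $s_v(0)=0$ and $\nabla s_v(0)=v$.

By periodicity we may work in $[-\pi,\pi]^d$. With $t_j=\tan(\theta_j/2)$,
$$\nabla^2q=(1-q)\big(\tfrac12\operatorname{diag}(1+t_j^2)-tt^{\mathsf T}\big).$$
So there is an absolute constant $r\le1/(3C_0)$ such that $\nabla^2q\succeq\frac13I$ on the ball $|\theta|\le r$. Outside this ball, $q\ge1-e^{-r^2/4}\ge r^2/5$.

For small $c_1$, it follows that $f_v$ is $\mu$-strongly convex on the ball and is at least $\delta_f:=\mu r^2/2$ outside it. Also $-|v|/2\le f_{\min}\le f_v(0)=0$. Thus the set $\{f_v<f_{\min}+\delta_f\}$ lies in the ball, where strong convexity gives the PL inequality. The starting gap is at most $|v|/2\le\delta_f/10$.

Suppose that $\theta$ is $\epsilon$-optimal for both $v$ and $v'$. Then $|\theta|\le r$, and smoothness bounds both gradients by $\sqrt{14\mu\epsilon}$. Hence
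$$2\sqrt{14\mu\epsilon}\ge\tfrac12|\nabla s_{v-v'}(\theta)|\ge\tfrac12\big(1-\tfrac32C_0r\big)|v-v'|\ge\tfrac14|v-v'|.\qquad∎$$

## Appendix C. Pauli instances for $S=0$

Let $B_1^{(r)},\dots,B_d^{(r)}$ be the same $d$ anticommuting Pauli strings for every $r$. Then each $P_j$ is a Pauli string. Inequality (3) holds for $l=1$, which is all that Lemma 7 uses. It remains to prove (11) for $S=0$ without Lemma 10.

Identity (6) gives, for small real $x$,
$$p_y(v+x)=\langle\xi_y(x),\Gamma(I+\tilde R(x))\xi_y(x)\rangle.$$
The derivative of $\Gamma$ at $I$ in a Hermitian direction $A$ is self-adjoint. Its eigenvalues are signed sums of at most $2m$ eigenvalues of $A$, so its norm is at most $2m\|A\|$. It follows that
$$|\nabla p_y|\le Cm\,p_y+2\sqrt{p_y}\,\Big(\sum_j\|\partial_j\xi_y(0)\|^2\Big)^{1/2}.$$
Since $\sum_jN_j^\dagger N_j\preceq4I$, we have $\sum_j\|\partial_j\xi(0)\|^2\le4m^2$. The trace of the Fisher information of one round is therefore
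$$\sum_{y:\,p_y>0}\frac{|\nabla p_y|^2}{p_y}\le Cm^2.$$

Consider the process with law $\prod_ip_i$, which uses a fresh $W$ in each round. Extend it to all $v$ by projecting $v$ onto the admissible ball. This does not increase the gradient bounds. Fisher information adds over adaptive rounds. The Gaussian logarithmic Sobolev inequality states that $\operatorname{Ent}_\gamma F\le\frac{\eta^2}2\mathbb E_\gamma(|\nabla F|^2/F)$. Applied to the probability of each transcript, it bounds the mutual information by $\mathsf I(v;y)\le CNm^2\eta^2$.

By Lemma 11 with $M=T_0^{O(1)}$, this process is within total variation $1/4$ of the true one for every admissible $v$. It therefore gives $\mathcal E$ probability at least $1/4$. If $v$ and $y$ were independent, that probability would be at most $e^{-3d}$, as in (12). Fano's inequality gives $\mathsf I(v;y)\ge3d/4-\log2\ge d/20$. This proves (11), with $n=O(d+\log T_0)$. ∎

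## Appendix D. Removing the condition number

Run Theorem 3 with $k=1$ to reach a point with gap at most $e_0=\min\{c\mu^3/d^3,\delta_f/10\}$. No steps are needed if the second term is the smaller one. Since $L_{\max}\le1$, this costs $O(d^5/\mu^5)$.

Estimate the Hessian there by double parameter shifts. With $\tilde O(d^4/\mu^2)$ calls we obtain a symmetric matrix $A$ with operator norm error at most $\mu/16$. Both costs are $\tilde O(d/\sqrt{\mu\epsilon})$ when $\epsilon\le(\mu/d)^9$.

The Hessian is $d^{3/2}$-Lipschitz. So $\|\nabla^2f-A\|\le\mu/8$ on the ball $\mathcal B$ of radius $\varrho=\mu/(16d^{3/2})$ around the current point. Put $\Sigma=A+\mu I$.

Let $\theta$ be within $\varrho/2$ of the center, with gap $\Delta\le e_0$. Along gradient flow, the PL condition makes $\sqrt{2\Delta/\mu}$ decrease at least as fast as arc length increases. Hence there is a minimizer $\theta_*$ such that $h=\theta-\theta_*$ satisfies $\mu|h|^2\le2\Delta$. For small $c$, it lies in $\mathcal B$. Since $\nabla^2f(\theta_*)\succeq0$, we get $\Sigma\succeq\frac78\mu I$. Also $\Sigma\succeq\nabla^2f$ on $\mathcal B$.

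Taylor's theorem at $\theta_*$ gives $|h^{\mathsf T}Ah-2\Delta|\le\Delta/4$ and $|\nabla f-Ah|\le\m|h|/8$ with $\m=\mu$. Consequently,
$$\nabla f\cdot h\ge\tfrac32\Delta,\qquad h^{\mathsf T}\Sigma h\le\tfrac{17}4\Delta,\qquad|\Sigma^{-1}\nabla f|\le3|h|.$$
By Cauchy–Schwarz, $\nabla f^{\mathsf T}\Sigma^{-1}\nabla f\ge\Delta/2$.

Take the step $\theta\leftarrow\theta-\Sigma^{-1}\hat g$, with $\hat g$ as in (13). As long as the step stays in $\mathcal B$, the new gap is at most
$$\Delta-\tfrac12\nabla f^{\mathsf T}\Sigma^{-1}\nabla f+\tfrac12(\hat g-\nabla f)^{\mathsf T}\Sigma^{-1}(\hat g-\nabla f)\le\tfrac34\Delta+\tfrac18\epsilon.$$
By induction, the gap after $t$ steps is at most $e_t=(7/8)^te_0$, until $e_t$ falls below $\epsilon$. Step $t$ has length at most $C\sqrt{e_t/\mu}$. These lengths sum to at most $\varrho/2$ for small $c$, which closes the induction.

Only $O(\log(1/\epsilon))$ gradients are needed, each costing $\tilde O(T_*)$. The first stage fails with probability at most $0.3$. At logarithmic cost, all the later estimates are accurate except with probability $0.03$. ∎
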